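# Simultaneous adaptation to smoothness and error tails in wavelet regression with dependent errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study fixed design regression with centered $m$-extended negatively dependent errors, which may be skewed, nonidentically distributed and of infinite variance. We construct one wavelet estimator that is completely consistent in $L_2$ at the minimax rate, without logarithmic loss, although neither the smoothness nor the error tails are known. It uses $m$, an upper bound $S$ for the smoothness and a lower bound $p_0>1$ for the tail index. The result covers all Besov balls $B^s_{\pi,\infty}$ with $1/\pi<s\le S$. It covers all moment conditions of order $p\in[p_0,2]$, and stochastic domination by any variable satisfying a polynomial regularity condition, whose minimax rate we determine. We also find the loss at which such adaptation ends. If $p$ ranges over an interval $[p_0,p_1]$ with $1<p_0<p_1\le2$, then adaptation in $L_q$ is free for $q<p_1/(p_1-1)+1/S$ and costs a power of $n$ for $q>p_1/(p_1-1)+1/S$.

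**MSC:** 62G08; 62G20; 62G35

**Keywords:** Complete consistency; Minimax rate; Adaptation; Heavy tails; Wavelet estimator; $m$-extended negative dependence

## 1 Introduction

Suppose that we observe

$$Y_{ni}=g(t_{ni})+\varepsilon_{ni},\qquad 1\le i\le n, \tag{1}$$

at fixed points $t_{ni}\in[0,1]$. The errors have mean zero, and the function $g$ is to be estimated.

Antoniadis et al. [1] introduced a linear wavelet estimator for this model. Its consistency was studied by Li et al. [2] for negatively associated errors and by Ding et al. [3] for extended negatively dependent (END) errors. He and Chen [4] treated $m$-END errors. They proved mean consistency under a moment of order $p>1$, and pointwise complete consistency at a rate close to $n^{-1/3}$ when the errors are dominated by a variable with five moments. In their theorems on complete consistency the resolution level has to be matched to the available moments. Two questions arise. What is the best rate allowed by a given dominating variable? Can that rate be reached when the dominating variable and the smoothness are both unknown?

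For Gaussian errors, wavelet thresholding adapts to unknown smoothness [5, 6]. Delyon and Juditsky [7] and Averkamp and Houdré [8] obtained Gaussian rates for independent errors with sufficiently many moments. Yu et al. [9] considered identically distributed, negatively superadditive dependent errors with finite variance. Local medians allow very heavy tails [8, 10], but they estimate $g$ only if the errors have median zero.

If only the mean is zero and a moment of order $p\le2$ is bounded, even a constant can be estimated only at the rate $n^{-(p-1)/p}$; see Devroye et al. [11]. Tajdini et al. [12] studied linear regression with unknown moment parameters. Ding et al. [13] analyzed nonparametric Huber regression with infinite variance. Li and Neykov [14] found the minimax rate over a given star-shaped class under a known variance bound. The work closest to ours is that of Baraud and Maillard [15]. They allow independent, nonidentically distributed errors with a moment of order $p\in[1,2]$, and prove an oracle inequality in absolute loss over a given class of functions. To our knowledge, adaptation to the Besov scale and the tails together has not been obtained for such errors, even under independence.

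We next recall the dependence structure, which is due to Liu [16] and Wang et al. [17].

**Definition 1.1** Random variables $\xi_1,\dots,\xi_n$ are END with constant $M\ge1$ if, for all real $y_1,\dots,y_n$,

$$P\Big(\bigcap_i\{\xi_i>y_i\}\Big)\le M\prod_iP(\xi_i>y_i),\qquad P\Big(\bigcap_i\{\xi_i\le y_i\}\Big)\le M\prod_iP(\xi_i\le y_i).$$

They are $m$-END with constant $M$ if this holds for every subfamily whose indices are at mutual distance at least $m$.

**Definition 1.2** The errors are stochastically dominated by $\varepsilon$ with constant $C$ if $P(|\varepsilon_{ni}|>y)\le CP(|\varepsilon|>y)$ for all $y\ge0$ and all $i$.

To handle domination and moment conditions at once, put

$$H_T(z)=\min\{z^2/T,|z|\},\qquad \chi_T(z)=\max\{-T,\min\{z,T\}\}.$$

**Definition 1.3** Let $1<p_0\le p_1\le2$. A continuous nonincreasing function $\Psi:[1,\infty)\to(0,1]$ with $\Psi(1)=1$ is a tail function of type $(p_0,p_1)$ if, for some $C\ge1$,

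$$C^{-1}\lambda^{1-p_1}\Psi(T)\le\Psi(\lambda T)\le C\lambda^{1-p_0}\Psi(T),\qquad \lambda,T\ge1. \tag{2}$$

We write $r,r_0,r_1$ for the conjugate exponents of $p,p_0,p_1$. Thus $r=p/(p-1)$ and $r_0\ge r_1\ge2$.

We use a Lipschitz orthogonal wavelet basis $\{\psi_{jk}:j\ge j_0-1,\ 1\le k\le N_j\}$ of $L_2[0,1]$, as constructed by Cohen et al. [18]. Level $j_0-1$ consists of the $2^{j_0}$ scaling functions, and $N_j=2^j$ for $j\ge j_0$. We normalize by $\int\psi_{jk}^2=1/N_j$. There is an integer $c_1$ with the following properties:

- $|\psi_{jk}|\le c_1$, and $\psi_{jk}$ has Lipschitz constant at most $c_1N_j$.
- $\psi_{jk}$ is supported in an interval of length at most $c_1/N_j$.
- Any interval of length $1/N_j$ meets at most $c_1$ of the supporting intervals of level $j$.

Put $\beta_{jk}(f)=N_j\int f\psi_{jk}$. For $v\in\mathbb R^N$, let $|v|_q=(N^{-1}\sum_k|v_k|^q)^{1/q}$. Hölder's inequality gives

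$$\Big\|\sum_kv_k\psi_{jk}\Big\|_q\le C|v|_q,\qquad |\beta_j(f)|_q\le C\|f\|_q,\qquad 1\le q\le\infty. \tag{3}$$

**Definition 1.4** For $0<\pi\le\infty$ and $s>1/\pi$, the Besov ball $B(s,\pi,L)$ consists of the functions $g=\sum_{j,k}\beta_{jk}\psi_{jk}$ with $|\beta_j|_\pi\le LN_j^{-s}$ for all $j$.

The series converges uniformly. If the wavelets have regularity greater than $s$, these are the usual balls of $B^s_{\pi,\infty}$. They then contain Sobolev balls ($\pi=2$) and Hölder balls ($\pi=\infty$).

We answer both questions for integrated losses, assuming that $m$ is known and that the tails are bounded as in Definition 1.3. The minimax rate is the root of $\delta=\Psi(n\delta^{1+1/s})$. A single estimator attains it in $L_q$ for all $1/\pi<s\le S$ and all $\Psi$ of type $(p_0,p_1)$, provided that $q<r_1+1/S$. If $p_0<p_1$ and $q>r_1+1/S$, no estimator does so.

The source of the difficulty is simple. An error that equals $-a$ with probability $1-\eta$ and $a(1-\eta)/\eta$ otherwise has mean zero. On a stretch of far fewer than $1/\eta$ observations, however, it usually looks like a noiseless signal. Since the laws may vary with $i$, such errors can imitate wavelet coefficients on a scattered set of locations. A local estimate of the noise level misses the rare compensating values, and a global estimate dilutes them. Sample splitting does not give independent samples here. Our estimator pools the large observations found at the locations of the apparent signal, and keeps that signal only if they are too small to account for it.

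Below, $C$ and $c$ denote positive constants that may change from line to line. They may depend on all fixed parameters, but not on $n$, the level $j$, the function $g$ or the law of the errors. For $v\in\mathbb R^N$ and $0<y\le N$, let $v^*(y)$ be the $\lceil y\rceil$th largest of the $|v_k|$. Then $(v+w)^*(y)\le v^*(y/2)+w^*(y/2)$. We write $I(\cdot)$ for indicators and $z^\pm$ for positive and negative parts.

Section 2 contains the estimator and the results. Section 3 develops the lemmas, and Sect. 4 proves the theorems.

## 2 Main results

We work under three conditions.

- (H₁) The intervals $A_{n1},\dots,A_{nn}$ partition $[0,1]$, have length at most $c_0/n$, and satisfy $t_{ni}\in A_{ni}$.
- (H₂) $g\in B(s,\pi,L)$, where $0<\pi\le\infty$ and $s>1/\pi$.
- (H₃) Each row of errors is centered and $m$-END with constant $M$. For some tail function $\Psi$ and some $\sigma>0$, we have $EH_T(\varepsilon_{ni})\le\sigma\Psi(T)$ for all $i$ and all $T\ge1$.

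Let $\delta_n$ be the unique solution in $[n^{-s/(s+1)},1]$ of

$$\delta_n=\Psi\big(n\delta_n^{1+1/s}\big). \tag{4}$$

**Remark 2.1** The tail bound in (H₃) has two main instances.

(a) If $E|\varepsilon_{ni}|^p\le\sigma$ with $1<p\le2$, it holds with $\Psi(T)=T^{1-p}$. This function is of type $(p_0,p_1)$ whenever $p_0\le p\le p_1$, and

$$\delta_n=n^{-s(p-1)/(sp+p-1)}.$$

(b) If the errors are dominated by a nonzero integrable $\varepsilon$, it holds with $\Psi_\varepsilon(T)=EH_T(\varepsilon)/EH_1(\varepsilon)$, provided that $\Psi_\varepsilon$ satisfies (2). The left inequality in (2) is automatic for $p_1=2$. The right one holds if $E\varepsilon^2<\infty$. By the theorems of Karamata and Potter [19], it also holds if $P(|\varepsilon|>y)$ is regularly varying with index $-p$, where $p_0<p\le2$. For example, a tail of order $y^{-2}$ gives $\delta_n\asymp(\log n/n)^{s/(2s+1)}$. A tail of order $y^{-p}\log^by$ with $1<p<2$ gives $\delta_n\asymp(n^{1-p}\log^bn)^{s/(sp+p-1)}$.

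We now define the estimator. Fix a positive integer $K$, and put $\kappa=4mc_1\lceil c_0\rceil$ and $u_0=\lceil\log^2n\rceil$. Each level $j$ with $N=N_j\le n$ is treated separately, and we suppress the index $j$. Let

$$w_{ki}=N\int_{A_{ni}}\psi_{jk},\qquad Z_{ki}=w_{ki}Y_{ni},$$

$$X_k(\tau)=\sum_i\chi_\tau(Z_{ki}),\qquad Q_k(\tau)=\frac1\tau\sum_i\chi_\tau(Z_{ki})^2 .$$

*Step 1 (trimming).* Let $\tilde\theta_k$ be the sum of $Z_{k1},\dots,Z_{kn}$ after the $24\kappa K$ terms of largest modulus have been deleted.

*Step 2 (testing).* Let $a\in[1/n,n]$ and $u\in[u_0,N]$ be integer powers of 2. Put

$$\ell=120\kappa(K+\kappa+16)\log\frac{2N}u,\qquad \tau=\frac a\ell,\qquad T_1=\frac{au}{u_0},\qquad T_2=a\Big(\frac Nu\Big)^K,$$

$$h_0=\min\{H_\tau,T_1\},\qquad h_1=\min\{h_0,T_2\},\qquad h_2=h_0-h_1,$$

$$D^-=\{k:|X_k(\tau)|-2Q_k(\tau)\ge2a\},\qquad D^+=\{k:|X_k(\tau)|+2Q_k(\tau)\ge a\}.$$

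The pair $(a,u)$ is *accepted* if $|D^-|\ge u$ and

$$W:=\sum_{k\in D^+}\sum_ih_1(Z_{ki})+\sum_{k=1}^N\sum_ih_2(Z_{ki})\le\frac{au}8 . \tag{5}$$

Let $\hat a(y)$ be the largest $a$ such that $(a,u)$ is accepted for some $u\ge y$. Put $\hat a(y)=0$ if there is none.

*Step 3 (selection).* Rank the $|\tilde\theta_k|$ in decreasing order, breaking ties by index. If $k$ has rank $\rho$, put

$$\hat\theta_{jk}=\begin{cases}\tilde\theta_k&\text{if }\rho\le8u_0\ \text{ or }\ |\tilde\theta_k|\le2\cdot8^K\hat a(\rho/8),\\0&\text{otherwise.}\end{cases}$$

The estimator is

$$\hat g_n=\sum_{j:N_j\le n}\sum_k\hat\theta_{jk}\psi_{jk}.$$

It does not involve $s,\pi,L,\Psi,\sigma$ or $M$. Given the weights, it takes $O(n\log^3n)$ operations. Our main result gives its rate of complete consistency.

**Theorem 2.1** *Let $1<p_0\le p_1\le2$, $S>0$ and $1\le q<r_1+1/S$. Choose*

$$K\ge\frac{3(r_0+1/S)^2}{r_1+1/S-\max\{q,r_1\}}. \tag{6}$$

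*Suppose that (H₁)–(H₃) hold with $s\le S$ and with $\Psi$ of type $(p_0,p_1)$. Then there are $C$ and $n_0$, depending only on the fixed parameters, such that*

$$P\big(\|\hat g_n-g\|_q>C\delta_n\big)\le n^{-2},\qquad n\ge n_0.$$

*In particular, $\|\hat g_n-g\|_q=O(\delta_n)$ completely.*

**Remark 2.2** Truncation and trimming are standard in robust mean estimation [20, 21]. Confidence levels of order $\log(N/u)$ are familiar from false discovery rate thresholding [22]. The new ingredients are the test (5) and Step 3. Up to constants and a negligible remainder, $\hat a$ is a lower confidence bound for the ordered true coefficients. Step 3 discards a coefficient when it is too large for its rank. The numerical constants are chosen for the proof and are not tuned for practical use.

The next theorem shows that $\delta_n$ is the minimax rate, also for each individual dominating variable that satisfies (2).

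**Theorem 2.2** *Suppose that (H₁) holds. Fix $s>1/\pi$, $L,\sigma>0$ and a tail function $\Psi$. There is $c>0$ such that, for all large $n$ and every estimator $\check g$,*

$$P\big(\|\check g-g\|_1\ge c\delta_n\big)\ge1/8$$

*for some $g\in B(s,\pi,L)$ and some independent errors satisfying (H₃). If $\Psi(T)=T^{1-p}$, the errors can be chosen with $E|\varepsilon_{ni}|^p\le\sigma$. If $\Psi=\Psi_\varepsilon$, the assertion also holds for independent centered errors dominated by $\varepsilon$ with constant $2/P(\varepsilon\ne0)$.*

Quadratic loss always satisfies the condition on $q$ in Theorem 2.1. This gives the following consequence.

**Corollary 2.1** *Let $1<p_0\le2$ and $K\ge3S(r_0+1/S)^2$. Suppose that (H₁) and (H₂) hold with $s\le S$. Let the rows of errors be centered and $m$-END with constant $M$, and let $\sup_{n,i}E|\varepsilon_{ni}|^p<\infty$ for some $p\in[p_0,2]$. Then*

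$$\|\hat g_n-g\|_2=O\big(n^{-s(p-1)/(sp+p-1)}\big)\quad\text{completely},$$

*and $\bar g_n=\chi_{\log n}(\hat g_n)$ satisfies $E\|\bar g_n-g\|_2^2=O(n^{-2s(p-1)/(sp+p-1)})$.*

**Remark 2.3** For $g$ in the Sobolev space $H^{3/2}$, He and Chen [4] obtained a pointwise rate close to $n^{-1/3}$ from five moments. With sufficiently regular wavelets, Corollary 2.1 gives the rate $n^{-3/8}$ in $L_2$ from two moments. It also gives the optimal rate when the variance is infinite. The two losses differ. For the pointwise problem, Lemma 3.9 gives $n^{-1/3}\log^2n$ uniformly on $[0,1]$ from two moments, with an estimator that uses the parameters.

Finally, the bound on $q$ in Theorem 2.1 cannot be raised.

**Theorem 2.3** *Suppose that (H₁) holds. Let $1<p_0<p_1\le2$, $S>0$ and $r_1+1/S<q\le\infty$. There are $p\in[p_0,p_1)$, $\pi>1/S$, $0<\alpha<\alpha'$ and $c>0$ with the following property. Consider two models, both with centered $m$-END errors with constant $M$:*

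$$\text{(I)}\ \ g\in B(S,\pi,1),\ E|\varepsilon_{ni}|^{p_1}\le1;\qquad\quad\text{(II)}\ \ g\in B(S,\infty,1),\ E|\varepsilon_{ni}|^{p}\le1.$$

*For all large $n$:*

*(i) Each model has an estimator whose $L_q$ error is at most $n^{-\alpha'}$ with probability at least $1-n^{-2}$, uniformly over that model.*

*(ii) Every estimator has $L_q$ error at least $cn^{-\alpha}$ with probability at least $1/3$ at some member of (I) or (II) with independent errors.*

**Remark 2.4** Thus $r_1+1/S$ is the critical loss exponent for adaptation to smoothness and tails together. We leave open the case $q=r_1+1/S$, and the exact adaptive rates for dominating variables that violate (2). The proof of (ii) combines two classical devices: hiding a mean in rare values [11, 23], and Lepskii's comparison of two classes [24].

## 3 Some important lemmas

Throughout this section, (H₁)–(H₃) hold and $n$ is large. At a level with $N=N_j\le n$, put $\theta_k=\theta_{jk}=\sum_iEZ_{ki}$. The weights satisfy

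$$|w_{ki}|\le c_0c_1N/n,\qquad \sum_i|w_{ki}|\le c_1^2,\qquad \#\{k:w_{ki}\ne0\}\le c_1\lceil c_0\rceil. \tag{7}$$

The first lemma controls the effect of sampling.

**Lemma 3.1** *Let $1\le q\le\infty$ and $s_q=\min\{s,s-1/\pi+1/q\}$. Then $\|g\|_\infty\le C$ and*

$$|\beta_j|_q\le LN_j^{-s_q},\qquad |\theta_j-\beta_j|_q\le Cn^{-\min\{1,s_q\}}\log n .$$

*Proof* The bound on $|\beta_j|_q$ follows by comparing norms on $\mathbb R^{N_j}$. With $q=\infty$ and (3), it gives $\|g\|_\infty\le C$.

For the last bound we may replace $q$ by $\max\{q,\pi\}$. This leaves $s_q$ unchanged and makes $s_q>1/q$. Let $\Pi f$ equal $f(t_{ni})$ on $A_{ni}$, so that $\theta_j=\beta_j(\Pi g)$. The functions $\Pi\psi_{lk}-\psi_{lk}$ are bounded by $C\min\{N_l/n,1\}$ and vanish outside intervals of length $C(1/N_l+1/n)$. For fixed $l$, at most $2c_1$ of them are nonzero at any point. Hence

$$\|\Pi g-g\|_q\le C\sum_l\min\{N_l/n,1\}(1+N_l/n)^{1/q}N_l^{-s_q}\le Cn^{-\min\{1,s_q\}}\log n.$$

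Now apply (3). □

For $0<\eta\le1$, let $T(\eta)\ge1$ solve $\Psi(T)/T=\eta$, and put $\omega(\eta)=\Psi(T(\eta))=\eta T(\eta)$. The function $\omega$ is nondecreasing, and $\eta\le\omega(\eta)\le1$. With $d_n=\delta_n^{-1/s}$, equation (4) reads $\delta_n=\omega(d_n/n)$.

**Lemma 3.2** *For $0<\eta\le\eta'\le1$,*

$$c(\eta/\eta')^{1/r_1}\le\omega(\eta)/\omega(\eta')\le C(\eta/\eta')^{1/r_0}. \tag{8}$$

*Moreover, there is $C_0\ge1$ such that $\mu(y):=C_0\,\omega(N/(ny))$ satisfies*

$$\sum_iEH_\tau(Z_{ki})\le\mu(y)\qquad\text{whenever } y\ge1\text{ and }\tau\ge y\mu(y). \tag{9}$$

*Proof* Let $\lambda=T(\eta)/T(\eta')\ge1$. By (2), $c\lambda^{-p_1}\le\eta/\eta'\le C\lambda^{-p_0}$. Since $\omega(\eta)/\omega(\eta')=\lambda\eta/\eta'$, this gives (8).

By (2), $\Psi(T)\ge c/T$. Therefore, for $T\ge1$,

$$EH_T(Y_{ni})\le4EH_T(\varepsilon_{ni})+4\|g\|_\infty^2/T\le C\Psi(T).$$

Also $H_\tau(wz)=|w|H_{\tau/|w|}(z)$ for $w\ne0$. Take $\eta=N/(ny)$. If $C_0\ge c_0c_1$ and $\tau\ge y\mu(y)$, then (7) gives $\tau/|w_{ki}|\ge T(\eta)$. The sum in (9) is then at most $Cc_1^2\omega(\eta)$, and it remains to take $C_0$ large. □

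Put $\nu=\mu(1)$ and $R_k(\tau)=\#\{i:|Z_{ki}|>\tau\}$. Each of $|z-\chi_\tau(z)|$, $\chi_\tau(z)^2/\tau$ and $\tau I(|z|>\tau)$ is at most $H_\tau(z)$. Hence

$$|EX_k(\tau)-\theta_k|\le\nu,\qquad EQ_k(\tau)\le\nu,\qquad ER_k(\tau)\le\nu/\tau\qquad(\tau\ge\nu). \tag{10}$$

The dependence enters only through the next lemma. Put $x=4\log n$ and $\Lambda(v)=v\log(2eN/v)$, with $\Lambda(0)=0$. The function $\Lambda$ is increasing on $[0,N]$. For $F\subset\{1,\dots,N\}$, write $\Lambda_F=\Lambda(|F|)+x$.

**Lemma 3.3** *Fix $\tau>0$, $t\ge1$ and $D\subset\{1,\dots,N\}$. Let $h$ be even and nondecreasing on $[0,\infty)$, with $h(0)=0$ and $h\le b$. Put $V_k=\sum_ih(Z_{ki})$. Each of the following inequalities holds with probability at least $1-2Mn^{-3}$ simultaneously for all $F\subset\{1,\dots,N\}$, where $G$ is the symmetric difference of $D$ and $F$:*

*(i) $\sum_{k\in F}|X_k(\tau)-EX_k(\tau)|\le\sum_{k\in F}EQ_k(\tau)+\kappa\tau\Lambda_F$;*

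*(ii) $\sum_{k\in G}V_k\le2\sum_{k\in G}EV_k+\kappa b\Lambda_F$;*

*(iii) $\sum_{k\in G}EV_k\le2\sum_{k\in G}V_k+2\kappa b\Lambda_F$;*

*(iv) $(\log t)\sum_{k\in F}R_k(\tau)\le t\sum_{k\in F}ER_k(\tau)+\kappa\Lambda_F$.*

*Proof* Let $\xi_i$ be END variables, and let the functions $\varphi_i\ge0$ be all nondecreasing or all nonincreasing. Then $E\prod\varphi_i(\xi_i)\le M\prod E\varphi_i(\xi_i)$. This well-known inequality follows by integrating Definition 1.1 over the level sets of the $\varphi_i$, which are half-lines.

Let $f_{ki}$ be bounded monotone functions. Classify the pairs $(k,i)$ with $w_{ki}\ne0$ by three features: the residue of $i$ modulo $m$, the position of $k$ in $\{k':w_{k'i}\ne0\}$, and the direction of monotonicity of $f_{ki}(Z_{ki})$ in $\varepsilon_{ni}$. By (7), there are $\kappa/2$ classes, some possibly empty. The product inequality applies within each class. Hölder's inequality therefore gives

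$$E\exp\Big\{\frac2\kappa\sum_{k,i}\big(f_{ki}(Z_{ki})-\log Ee^{f_{ki}(Z_{ki})}\big)\Big\}\le M.$$

Let $\bar f_{ki}$ be a second such family. By the Cauchy–Schwarz and Markov inequalities, with probability at least $1-Me^{-y}$,

$$\sum_{k,i}(f_{ki}+\bar f_{ki})(Z_{ki})\le\sum_{k,i}\big(\log Ee^{f_{ki}(Z_{ki})}+\log Ee^{\bar f_{ki}(Z_{ki})}\big)+\kappa y. \tag{11}$$

We use (11) with $y=\Lambda_F$ and with functions that vanish for $k$ outside $F$ or $G$, as appropriate.

- For (i), take $f_{ki}=\pm\chi_\tau/\tau$, with a sign depending on $k$, and $\bar f_{ki}=0$. Use $\log Ee^f\le Ef+Ef^2$ for $|f|\le1$.
- For (ii), take $h(z^+)/b$ and $h(z^-)/b$. Use $\log Ee^f\le2Ef$ for $0\le f\le1$.
- For (iii), take the negatives of these two functions. Use $\log Ee^{-f}\le-Ef/2$ for $0\le f\le1$.
- For (iv), take $(\log t)I(z>\tau)$ and $(\log t)I(z<-\tau)$. Use $\log Et^{I(A)}\le tP(A)$.

There are at most $2^v\binom Nv\le e^{\Lambda(v)}$ sets of size $v$ with a choice of signs. The total failure probability is thus at most $(N+1)Me^{-x}\le2Mn^{-3}$. □

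The proofs of Lemmas 3.4–3.7 use Lemma 3.3 for $O(\log^2n)$ nonrandom choices of $(\tau,t,D,h)$ at each level. Let $\Omega_n$ be the event that all these inequalities hold at all levels. Then

$$P(\Omega_n^c)\le Cn^{-3}\log^3n\le n^{-2}. \tag{12}$$

In Lemmas 3.4–3.8 we work on $\Omega_n$ and assume that $K\ge r_0$. We begin with the trimmed sums.

**Lemma 3.4** *We have $(\tilde\theta-\theta)^*(1)\le C\nu n^{1/K}$, and $(\tilde\theta-\theta)^*(y)\le C\nu(N/y)^{1/K}$ for $u_0\le y\le N$.*

*Proof* Let $v\in[1,N]$ be a power of 2. Put $\lambda=(\Lambda(v)+x)/v\ge1$, $t=e^{\lambda/(12K)}$ and $\tau=t\nu$.

If $v$ indices had $R_k(\tau)>24\kappa K$, then Lemma 3.3(iv) and (10) would give $2\kappa\lambda v\le v+\kappa\lambda v$, which is false. By Lemma 3.3(i) and (10), fewer than $v$ indices have $|X_k(\tau)-EX_k(\tau)|>\nu+\kappa\tau\lambda$.

If $R_k(\tau)\le24\kappa K$, Step 1 deletes every term of modulus greater than $\tau$, so $|\tilde\theta_k-X_k(\tau)|\le24\kappa K\tau$. Consequently,

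$$(\tilde\theta-\theta)^*(2v-1)\le24\kappa K\tau+2\nu+\kappa\tau\lambda\le C\nu e^{\lambda/(6K)}.$$

For $v=1$ we have $\lambda\le6\log n$, which gives the first claim. For the second, choose $v\in(y/4,y/2]$. Then $v\ge x$, so $\lambda\le\log(2e^2N/v)$. □

We now turn to the test. For a pair $(a,u)$ of Step 2, write $X_k$ and $Q_k$ for the statistics at $\tau=a/\ell$. Define the exceptional set $J=J_1\cup J_2$ by

$$J_1=\{k:|X_k-EX_k|>2Q_k+a/10\},\qquad J_2=\{k:Q_k>2EQ_k+a/10\}.$$

**Lemma 3.5** *For every pair $(a,u)$ of Step 2,*

$$\kappa T_1x\le\frac{au}{1000},\qquad \kappa\min\{T_1,T_2\}\Lambda_J\le\frac{au}{1000},\qquad |J|\le\frac u{1000}.$$

*Proof* The first bound holds because $x/u_0\to0$.

Apply Lemma 3.3 with $D=\emptyset$, $h=\chi_\tau^2/\tau$ and $b=\tau$. Use parts (i) and (iii) with $F=J_1$, and part (ii) with $F=J_2$. For both $v=|J_1|$ and $v=|J_2|$, we obtain

$$\ell v\le30\kappa(\Lambda(v)+x).$$

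If $\Lambda(v)>x$, it follows that $y:=\log(2eN/v)\ge\ell/(60\kappa)$. In that case

$$\Lambda(v)=2eNye^{-y}\le2eNe^{-y/2}\le2eN\Big(\frac u{2N}\Big)^{K+\kappa+16}\le\frac{u(u/N)^K}{10^4\kappa}.$$

Since $\Lambda(v)/v$ decreases, $\Lambda(|J|)\le\Lambda(|J_1|)+\Lambda(|J_2|)$. Hence $\Lambda_J\le3x+u(u/N)^K/(5000\kappa)$, and

$$\kappa\min\{T_1,T_2\}\Lambda_J\le\frac{3\kappa x}{u_0}\,au+\frac{au}{5000}\le\frac{au}{1000}.$$

The last bound follows from $\min\{T_1,T_2\}\ge a$ and $|J|\le\Lambda_J$. □

The next lemma shows that an accepted pair reflects true signal, unless its amplitude is very small.

**Lemma 3.6** *For $u_0\le y\le N$, we have $\hat a(y)\le4\theta^*(y/2)+4\mu(y/u_0)$.*

*Proof* Both $\theta^*$ and $\mu$ are nonincreasing. It therefore suffices to show that an accepted pair with $a\ge4\mu(u/u_0)$ satisfies $\theta^*(u/2)\ge a/4$.

Consider the nonrandom set $D=\{k:|EX_k|\ge3a/2\}$, and let $G=D\setminus J$. By the definition of $J_1$,

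$$D^-\setminus J\subset G\subset D^+.$$

In particular, $|G|\ge0.999u$. Apply Lemma 3.3(iii) to $h_1$, with this $D$, $F=D\cap J$ and $b=\min\{T_1,T_2\}$. Apply it also to $h_2$ on the full index set, with $F=\emptyset$ and $b=T_1$. By Lemma 3.5 and (5),

$$\sum_{k\in G}\sum_iEh_0(Z_{ki})\le2W+\frac{4au}{1000}\le0.254\,au .$$

Thus at least $u/2$ indices $k\in G$ satisfy $\sum_iEh_0(Z_{ki})\le a$.

If $H_\tau(z)>T_1$, then $|z|>T_1$ and $H_{T_1}(z)=|z|$. Hence, for all $z$,

$$|z-\chi_\tau(z)|\le H_\tau(z)\le h_0(z)+H_{T_1}(z).$$

By (9) with $y=u/u_0$, we have $\sum_iEH_{T_1}(Z_{ki})\le\mu(u/u_0)\le a/4$. Each of the indices just found therefore satisfies $|\theta_k|\ge3a/2-a-a/4=a/4$. □

Conversely, the test detects any signal that lies sufficiently far above the noise level.

**Lemma 3.7** *There is $C_1$ such that, for every integer $v\in[4u_0,N]$ with $\theta^*(v)\ge C_1\nu(N/v)^{1/K}$,*

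$$\hat a(v/4)\ge8^{-K}\theta^*(v).$$

*Proof* Let $\mathcal N(y)=\#\{k:|\theta_k|\ge y\}$. We first show that, for a large constant $C_2\ge100$, a pair $(a,u)$ of Step 2 is accepted if

$$a\ge C_2\nu\ell,\qquad \mathcal N(3a)\ge2u,\qquad C_2\nu\,\mathcal N(3a/8)\le au. \tag{13}$$

Under (13), $\tau\ge\nu$ and $\nu\le a/100$. For $k\notin J$, (10) gives $Q_k\le0.12a$ and $|X_k-\theta_k|\le0.35a$. Hence

$$\{k:|\theta_k|\ge3a\}\setminus J\subset D^-,\qquad D^+\subset D\cup J,\qquad\text{where }D=\{k:|\theta_k|\ge3a/8\}.$$

The first inclusion gives $|D^-|\ge u$. By Lemma 3.3(ii) with $F=J\setminus D$, together with (9) and Lemma 3.5, the first sum in (5) is at most

$$2\nu\big(\mathcal N(3a/8)+|J|\big)+\frac{au}{1000}\le\frac{au}{16}.$$

For the second sum, note that $h_2(z)\le|z|I(|z|>T_2)\le H_{T_2}(z)$. Put $y=(N/u)^K$. Then $T_2=ay\ge y\mu(y)$, and (8) with $K\ge r_0$ gives $\mu(y)\le C\nu u/N$. By (9) and Lemma 3.3(ii) on the full index set, the second sum is at most

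$$2N\mu(y)+\kappa T_1x\le C\nu u+\frac{au}{1000}\le\frac{au}{16}$$

if $C_2$ is large. So the pair is accepted.

It remains to find a pair satisfying (13). Let $a_0$ be the power of 2 in $(\theta^*(v)/6,\theta^*(v)/3]$. Put $a_l=8^{-l}a_0$ and $v_l=\mathcal N(3a_l)$. Since $v\le v_0\le\dots\le v_K\le N$, there is $l<K$ with $v_{l+1}\le v_l(N/v)^{1/K}$. Take $a=a_l$, and let $u$ be the power of 2 in $(v_l/4,v_l/2]$. Then $u>v/4\ge u_0$, $\mathcal N(3a)\ge2u$ and

$$a\ge8^{-K}\theta^*(v),\qquad \ell\le C(N/v)^{1/K},\qquad \mathcal N(3a/8)\le4u(N/v)^{1/K}.$$

Thus (13) holds if $C_1$ is large. The pair occurs in Step 2, because $1/n\le\nu\le a\le\theta^*(1)\le C$. □

These results combine into an oracle inequality at each level. Put

$$U_n=\sup_{1\le z\le n}z^{-1/q}\omega(z/n).$$

**Lemma 3.8** *Let $1\le q<K$. For every $t\ge1$,*

$$|\hat\theta-\theta|_q\le C\Big\{\big|\min\{|\theta|,t\nu\}\big|_q+\nu t^{1-K/q}+u_0n^{1/K}U_n\Big\},$$

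*where the minimum is taken coordinatewise.*

*Proof* Enlarge $C_1$ so that it exceeds the constant of Lemma 3.4. Let $k$ have rank $\rho>8u_0$, and put $v=\lceil\rho/2\rceil$. Then

$$|\tilde\theta_k|\le\theta^*(v)+C_1\nu(N/v)^{1/K}.$$

If $\theta^*(v)\ge C_1\nu(N/v)^{1/K}$, Lemma 3.7 gives $|\tilde\theta_k|\le2\theta^*(v)\le2\cdot8^K\hat a(\rho/8)$, so the coefficient is kept. A discarded coefficient of rank $\rho$ therefore has modulus at most $C\nu(N/\rho)^{1/K}$. It follows that $(\hat\theta-\tilde\theta)^*(y)\le C\nu(N/y)^{1/K}$ for all $y$. With $\Delta=\hat\theta-\theta$, Lemma 3.4 now gives

$$\Delta^*(1)\le C\nu n^{1/K},\qquad \Delta^*(\rho)\le C\nu(N/\rho)^{1/K}\quad(\rho>16u_0). \tag{14}$$

For $\rho>16u_0$, Step 3 also gives $\hat\theta^*(\rho/2)\le2\cdot8^K\hat a(\rho/16)$. By Lemma 3.6,

$$\Delta^*(\rho)\le\theta^*(\rho/2)+\hat\theta^*(\rho/2)\le C\theta^*(\rho/32)+C\mu\big(\rho/(16u_0)\big). \tag{15}$$

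Note that $\mu(y)^q\le C_0^qU_n^qN/y$ for $1\le y\le N$. We split $|\Delta|_q^q=N^{-1}\sum_\rho\Delta^*(\rho)^q$ into three parts.

The ranks $\rho\le16u_0$ contribute at most $Cu_0\nu^qn^{q/K}/N\le Cu_0n^{q/K}U_n^q$, by (14).

The ranks $16u_0<\rho\le Nt^{-K}$ contribute at most $C\nu^qt^{q-K}$, by (14) and $q<K$.

For the remaining ranks, (14) and (15) give

$$\Delta^*(\rho)\le C\min\{\theta^*(\rho/32),t\nu\}+C\mu\big(\rho/(16u_0)\big).$$

They contribute at most $C|\min\{|\theta|,t\nu\}|_q^q+Cu_0U_n^q\log n$. Adding the three parts proves the lemma. □

The last lemma concerns ordinary hard thresholding with known parameters. Among the theorems, only Theorem 2.3 uses it.

**Lemma 3.9** *Let $\Psi(T)=T^{1-p}$ and $1\le q\le\infty$. Put $s'=s-1/\pi$ and*

$$\alpha^*=\min\Big\{\frac s{1+rs},\ \frac{s'+1/q}{1+rs'}\Big\}.$$

*There is an estimator, depending on the parameters in (H₁)–(H₃), whose $L_q$ error is at most $Cn^{-\alpha^*}\log^2n$ with probability at least $1-n^{-2}$.*

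*Proof* Here $\nu=C_0(N/n)^{1/r}$. By (10) and Lemma 3.3(i) with $|F|=1$, the bound $|X_k(\nu)-\theta_k|\le\lambda:=C\nu\log n$ holds for all $k$ and all levels with the stated probability. Estimate $\theta_k$ by $X_k(\nu)I(|X_k(\nu)|>2\lambda)$. The error is at most $3\min\{|\theta_k|,\lambda\}$.

There are $O(\log n)$ levels, and $\alpha^*\le\min\{1,s_q\}$. By (3) and Lemma 3.1, it thus suffices to show that $|\min\{|\beta_j|,\nu\}|_q\le Cn^{-\alpha^*}$.

For $N\le n^{1/(1+rs)}$, use the bound $\nu$. For larger $N$ and $\pi\ge q$, use $LN^{-s}$. Now let $\pi<q$. For $N\ge n^{1/(1+rs')}$, use $LN^{-s'-1/q}$. Between these two values of $N$, use $\nu^{1-\pi/q}(LN^{-s})^{\pi/q}$. This expression is monotone in $N$. At the two endpoints it has the orders $n^{-s/(1+rs)}$ and $n^{-(s'+1/q)/(1+rs')}$. □

## 4 Proofs of main results

*Proof of Theorem 2.1* The $L_q$ norm on $[0,1]$ increases with $q$, so we may assume that $q\ge r_1$. Put

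$$\gamma=r_1+1/S-q\in(0,1/S],\qquad \bar r=r_0+1/S>q.$$

Condition (6) reads $\gamma K\ge3\bar r^2$. It implies $K\ge3\bar r$, so Lemma 3.8 applies. By (12), it suffices to bound the error on $\Omega_n$.

From $\delta_n=\omega(d_n/n)$ and (8) with $\eta'=1$, we get

$$\delta_n\ge cn^{-1/(r_1+1/s)},\qquad d_n\ge cn^{1/(sr_0+1)}\ge cn^{1/(S\bar r)}. \tag{16}$$

Since $1/(r_1+1/s)<\min\{s,1/q\}\le\min\{1,s_q\}$, we have $n^{-\min\{1,s_q\}}\log^2n=o(\delta_n)$. By Lemma 3.1, the sampling error and the levels with $N_j>n$ are therefore negligible. Write $\nu_j=C_0\omega(N_j/n)$. By (3) and Lemma 3.8, for any numbers $t_j\ge1$,

$$\|\hat g_n-g\|_q\le C\sum_{j:N_j\le n}\Big\{\big|\min\{|\beta_j|,t_j\nu_j\}\big|_q+\nu_jt_j^{1-K/q}\Big\}+Cn^{1/K}U_n\log^3n+o(\delta_n). \tag{17}$$

We first bound $U_n$. For $1\le z\le d_n$, (8) gives

$$z^{-1/q}\omega(z/n)\le C\delta_n(z/d_n)^{1/r_0}z^{-1/q}\le C\delta_nd_n^{-1/\bar r}.$$

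For $d_n\le z\le n$, (8) and $q\ge r_1$ give

$$\omega(z/n)\le\min\{1,C\delta_n(z/d_n)^{1/r_1}\}\le C(\delta_n^{r_1}z/d_n)^{1/q}.$$

In this range, therefore,

$$z^{-1/q}\omega(z/n)\le C\delta_nd_n^{-(1-s(q-r_1))/q}\le C\delta_nd_n^{-S\gamma/q}.$$

As $S\gamma\le1$, both cases together with (16) give

$$U_n\le C\delta_nd_n^{-S\gamma/\bar r}\le C\delta_nn^{-\gamma/\bar r^2}\le C\delta_nn^{-3/K}.$$

So the term containing $U_n$ in (17) is $o(\delta_n)$.

For $N_j\le d_n$, take $t_j=1$. By (8), the $j$th summand in (17) is at most $2\nu_j\le C\delta_n(N_j/d_n)^{1/r_0}$. These terms sum to $O(\delta_n)$.

For $N_j>d_n$, put $z=N_j/d_n$ and $t_j=z^{\gamma/(2qr_1)}$. Then $\nu_j\le C\delta_nz^{1/r_1}$ and $|\beta_j|_\pi\le L\delta_nz^{-s}$. First,

$$\nu_jt_j^{1-K/q}\le C\delta_nz^{\{1-\gamma(K-q)/(2q^2)\}/r_1}.$$

The exponent is negative, because $\gamma K\ge3\bar r^2>2q^2+\gamma q$.

Next, if $\pi\ge q$, then $|\min\{|\beta_j|,t_j\nu_j\}|_q\le L\delta_nz^{-s}$. If $\pi<q$, we use $s\pi>1$ and $\pi>1/S$ to obtain

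$$\big|\min\{|\beta_j|,t_j\nu_j\}\big|_q^q\le(t_j\nu_j)^{q-\pi}|\beta_j|_\pi^\pi\le C\delta_n^qz^{(q-1/S)/r_1+\gamma/(2r_1)-1}=C\delta_n^qz^{-\gamma/(2r_1)}.$$

In both cases the summands with $N_j>d_n$ are bounded by a geometric series with sum $O(\delta_n)$. Hence $\|\hat g_n-g\|_q\le C\delta_n$ on $\Omega_n$. □

*Proof of Corollary 2.1* The first assertion is Theorem 2.1 with $p_1=q=2$ and $\Psi(T)=T^{1-p}$. For large $n$ we have $\|g\|_\infty\le\log n$, so $|\bar g_n-g|\le\min\{|\hat g_n-g|,2\log n\}$. Hence

$$E\|\bar g_n-g\|_2^2\le C\delta_n^2+4n^{-2}\log^2n=O(\delta_n^2).\qquad\square$$

*Proof of Theorem 2.2* We use Assouad's method; see [25]. Put $T=T(d_n/n)$, so that $\Psi(T)=\delta_n$ and $\delta_n/T=d_n/n$. Let $\xi$ be a symmetric random variable, specified below, such that $b_n:=EH_T(\xi)\asymp\delta_n$.

For $|v|\le1/2$, let $P_v$ have density $1+v\chi_T(y)/T$ with respect to the law of $\xi$. Under $P_v$ the modulus has the same law as $|\xi|$. The mean is $vb_n$, because $y\chi_T(y)/T=H_T(y)$. Bounding the Kullback–Leibler divergence by the chi-square divergence gives

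$$\mathrm{KL}(P_v,P_{-v})\le8v^2E\chi_T(\xi)^2/T^2\le8v^2b_n/T\le Cv^2d_n/n.$$

Choose a level with $N=N_j\in[d_n,2d_n)$. At least $N/c_1$ of its supporting intervals are pairwise disjoint. At least half of these contain at most $2c_1n/N$ design points each. Let $\mathcal K$ be the set of their indices. For signs $\iota\in\{-1,1\}^{\mathcal K}$, put

$$g_\iota=c'b_n\sum_{k\in\mathcal K}\iota_k\psi_{jk}.$$

For a small constant $c'>0$, we have $g_\iota\in B(s,\pi,L)$ and $|g_\iota|\le b_n/2$. Let the $Y_{ni}$ be independent with laws $P_{g_\iota(t_{ni})/b_n}$. Then (1) holds with centered errors, and $|\varepsilon_{ni}|\le|Y_{ni}|+b_n$.

If $c'$ is small, changing one sign changes the law of the sample by at most $Cc'^2\le1/2$ in Kullback–Leibler divergence. By Pinsker's inequality, the change in total variation is at most $1/2$. Take $\iota$ uniformly at random, and guess $\iota_k$ by the sign of $\beta_{jk}(\check g)$. Each guess is wrong with probability at least $1/4$. Hence, for some $\iota$, at least $|\mathcal K|/8$ guesses are wrong with probability at least $1/8$. On that event, (3) gives $\|\check g-g_\iota\|_1\ge c\delta_n$.

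It remains to choose $\xi$. For the first two assertions, let $|\xi|=T$ with probability $c''d_n/n$, and let $\xi=0$ otherwise. Then $b_n=c''\delta_n$. By (2), for all $T'\ge1$,

$$EH_{T'}(\varepsilon_{ni})\le4c''\Psi(T)\min\{T/T',1\}+4b_n^2/T'\le Cc''\Psi(T').$$

If $\Psi(T)=T^{1-p}$, then also $E|\varepsilon_{ni}|^p\le2(c''+b_n^p)$. Both required bounds hold when $c''$ is small.

For the last assertion, let $|\xi|=|\varepsilon|/2$. Then $b_n\asymp\Psi_\varepsilon(T)=\delta_n$. For $y\ge2b_n$, we have $P(|\varepsilon_{ni}|>y)\le P(|\varepsilon|>y)$. For $y<2b_n$ and large $n$, we have $P(|\varepsilon|>y)\ge P(\varepsilon\ne0)/2$. This proves the domination. □

*Proof of Theorem 2.3* Choose $p\in[p_0,p_1)$ so close to $p_1$ that $q>r+1/S$. Then choose $s'\in(0,S)$ so small that

$$\alpha:=\frac{s'+1/q}{1+rs'}<\frac1{r+1/S},$$

and put $\pi=1/(S-s')$. The exponents of Lemma 3.9 for models (I) and (II) are, respectively,

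$$\min\Big\{\frac1{r_1+1/S},\ \frac{s'+1/q}{1+r_1s'}\Big\}\qquad\text{and}\qquad\frac1{r+1/S}.$$

Both exceed $\alpha$, since $r_1<r$. This proves (i) for any $\alpha'$ strictly between $\alpha$ and the smaller of them.

For (ii), choose a level with $N=N_j\asymp n^{1/(1+rs')}$. By averaging, the support of some $\psi_{jk}$ contains at most $c_1n/N$ design points. Put $g_1=c'N^{-s'}\psi_{jk}$ with $0<c'\le1$. Then $g_1\in B(S,\pi,1)$, and (3) gives $\|g_1\|_q\ge2cn^{-\alpha}$.

Let the $\xi_i$ be independent centered normal variables with variance $1/4$. Let $P_{\rm I}$ be the law of $(g_1(t_{ni})+\xi_i)_{i\le n}$. It belongs to model (I).

Let the $\zeta_i$ be independent Bernoulli variables with parameter $\eta=N/(2c_1n)$, independent of the $\xi_i$. Let $P_{\rm II}$ be the law of the sample when $g=0$ and

$$\varepsilon_{ni}=\xi_i+g_1(t_{ni})(1-\zeta_i/\eta).$$

These errors are independent and centered. Since $N^{-s'}\eta^{-1/r}\asymp1$, for small $c'$ they satisfy

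$$(E|\varepsilon_{ni}|^p)^{1/p}\le1/2+2c_1c'N^{-s'}\eta^{-1/r}\le1.$$

So $P_{\rm II}$ belongs to model (II). With probability at least $1/2$, all $\zeta_i$ with $g_1(t_{ni})\ne0$ vanish. Hence $P_{\rm II}\ge P_{\rm I}/2$ as measures.

For an estimator $\check g$, let $A=\{\|\check g\|_q\ge\|g_1\|_q/2\}$. The error is at least $cn^{-\alpha}$ on $A^c$ under $P_{\rm I}$, and on $A$ under $P_{\rm II}$. If $P_{\rm I}(A^c)<1/3$, then $P_{\rm II}(A)\ge P_{\rm I}(A)/2>1/3$. This proves (ii). □
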